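# Weak convergence with optimal variation bounds for a forward–backward algorithm with linesearch under quasiconvexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suantai, Noor, Kankam and Cholamjiak proved that a two-step forward–backward algorithm with linesearch converges weakly to a minimizer of $f+g$ in a Hilbert space. They assumed that both functions are convex, that $\nabla f$ is uniformly continuous on bounded sets, and that the stepsizes stay away from zero. We assume only that $f$ is continuously differentiable, $g$ is proper, lower semicontinuous and convex, and $f+g$ is quasiconvex and has a minimizer. We prove that the iterates converge weakly to a stationary point, which is a minimizer if $f$ is convex.

We also quantify this convergence by bounding the total size of any $N$ nonoverlapping increments of $(Kx^k)$, for every bounded linear operator $K$. In particular, each coordinate of the iterates makes $O(R^2/\varepsilon^2)$ jumps of size $\varepsilon$, where $R$ is the initial distance to the minimizers. The constant depends only on two parameters of the algorithm. In infinite dimension, the bound on increments is optimal up to a constant factor for every $K$ and $N$, even among smooth convex problems.

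**MSC:** 65K05; 90C25; 90C26

**Keywords:** Forward–backward algorithm; Linesearch; Quasiconvex minimization; Weak convergence; Jump inequality

## 1 Introduction

Let $H$ be a real Hilbert space. We study the problem

$$\min_{x\in H}F(x):=f(x)+g(x),\tag{1.1}$$

where $f:H\to\mathbb R$ is differentiable and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. Its solution set is denoted by $S_*$. A point $x$ is *stationary* if $0\in\nabla f(x)+\partial g(x)$. Equivalently, for any $\alpha>0$, it is a fixed point of the forward–backward operator

$$T_\alpha=\operatorname{prox}_{\alpha g}\circ(\mathrm{Id}-\alpha\nabla f).$$

When no Lipschitz constant of $\nabla f$ is available, $\alpha$ can be found by backtracking. Bello Cruz and Nghia analyzed the following method, whose test goes back to Tseng [20].

**Algorithm 1.1** ([2]) Fix $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\frac12)$ and $x^0\in\operatorname{dom}g$. Put $x^{k+1}=T_{\alpha_k}x^k$, where $\alpha_k$ is the largest of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

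$$\alpha_k\|\nabla f(x^{k+1})-\nabla f(x^k)\|\le\delta\|x^{k+1}-x^k\|.$$

They proved weak convergence to a minimizer when $S_*\neq\emptyset$, $f$ is convex, and $\nabla f$ is uniformly continuous and bounded on bounded sets. Salzo [18] treated variable metrics and other linesearches for convex $f$, with uniform continuity on weakly compact sets. Suantai et al. combined the two-step linesearch of [13] with a correction step.

**Algorithm 1.2** ([19]) Fix $\sigma>0$, $\theta\in(0,1)$, $\gamma'\in(0,2)$, $\delta\in(0,\frac16)$ and $x^0\in H$. Put $y^k=T_{\alpha_k}x^k$ and $z^k=T_{\alpha_k}y^k$, where $\alpha_k$ is the largest of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

$$\alpha_k\max\{\|\nabla f(x^k)-\nabla f(y^k)\|,\|\nabla f(y^k)-\nabla f(z^k)\|\}\le\delta(\|x^k-y^k\|+\|y^k-z^k\|).\tag{1.2}$$

With

$$d_k=x^k-z^k-\alpha_k(\nabla f(x^k)-\nabla f(z^k)),\qquad r_k^2=\|x^k-y^k\|^2+\|y^k-z^k\|^2,\tag{1.3}$$

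put $x^{k+1}=x^k-\gamma'(\frac12-3\delta)\,r_k^2\,\|d_k\|^{-2}d_k$.

Their main result [19, Theorem 3.4] gives weak convergence to a minimizer under the hypotheses just quoted from [2], together with $\inf_k\alpha_k>0$.

We improve both the hypotheses and the conclusion of that theorem. We assume that $\nabla f$ is continuous, $F$ is quasiconvex and $S_*\ne\emptyset$. For a range of parameters containing that of Algorithm 1.2, Theorem 3.6 shows that the iterates converge either weakly to a minimizer or strongly to a stationary point. It also shows that

$$\sum_{j=1}^N\|K(x^{n_j}-x^{m_j})\|\le\Gamma\operatorname{dist}(x^0,S_*)\sqrt N\,\|K\|_{(N)}\tag{1.4}$$

for every bounded linear operator $K$ into a Hilbert space and all indices $m_1\le n_1\le m_2\le\dots\le n_N$. Here $\Gamma$ depends only on $\delta$ and the relaxation parameter. The norm $\|K\|_{(N)}$ is defined in Sect. 2; for compact $K$ it is the Euclidean norm of the first $N$ singular values. In infinite dimension, Theorem 4.3 gives the reverse inequality with constant $1/13$, for suitable smooth convex problems.

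For quasiconvex objectives, convergence is known for steepest descent [14] and for gradient flows [8]. We borrow from this line of work the use of Fejér monotonicity with respect to sublevel sets. Tseng's method has also been studied for pseudomonotone variational inequalities, under weak-to-weak sequential continuity of the operator [4]. We need no such continuity.

Earlier quantitative results on trajectories rely on finite dimension, compactness or regularity. Proximal gradient iterates with suitable stepsizes are self-contracted [3], and bounded self-contracted curves in $\mathbb R^n$ have finite length [6]. The length bound for convex gradient descent in [10] is $2^{O(n\log n)}$. The metastability rates for Fejér monotone sequences in [15] require total boundedness. In infinite dimension, even the proximal point algorithm can fail to converge strongly [9].

Estimate (1.4) is instead modeled on the jump and variation inequalities for martingales and ergodic averages [12, 16]. We know of no published estimate of this kind for forward–backward iterates. The main obstacle is that the available Fejér inequality involves a different sublevel set at each step, and these levels are not known to decrease. We overcome this by arranging the steps in a tree according to their levels.

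Section 2 collects definitions and standard facts. Section 3 proves the convergence theorem, Sect. 4 constructs the worst-case examples, and Sect. 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the projection onto a closed convex set $C$. We use the following definitions.

(1) A function is *quasiconvex* if its sublevel sets are convex.

(2) A sequence or curve $\xi$ is *self-contracted* if $\|\xi(t_2)-\xi(t_3)\|\le\|\xi(t_1)-\xi(t_3)\|$ whenever $t_1\le t_2\le t_3$.

(3) Let $a=(a^k)$ be a sequence in a Hilbert space. A *family of $N$ increments* of $a$ is a list $\Delta_j=\|a^{n_j}-a^{m_j}\|$, $1\le j\le N$, with $m_1\le n_1\le m_2\le\dots\le n_N$. Taking suprema over such families, we put

$$V_N(a)=\sup\sum_{j=1}^N\Delta_j,\qquad \operatorname{Var}_q(a)=\sup_N\,\sup\Big(\sum_{j=1}^N\Delta_j^q\Big)^{1/q}.$$

The *number of $\varepsilon$-jumps* $J_\varepsilon(a)$ is the supremum of those $N$ for which some family has all $\Delta_j\ge\varepsilon$. The sequence converges in norm exactly when $J_\varepsilon(a)<\infty$ for every $\varepsilon>0$.

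(4) For a bounded linear operator $K$ from $H$ into a Hilbert space $H'$, let

$$\|K\|_{(N)}=\sup\Big\{\Big(\sum_{i=1}^m\|Ke_i\|^2\Big)^{1/2}: e_1,\dots,e_m\text{ orthonormal},\ m\le N\Big\}.$$

These numbers increase to the Hilbert–Schmidt norm $\|K\|_{\mathrm{HS}}\in[0,\infty]$. If $K=\langle\cdot,v\rangle$, they all equal $\|v\|$. We abbreviate $(Kx^k)_{k\ge0}$ to $Kx$.

(5) For $\zeta\in H'$ and $s\in H$, $\zeta\otimes s$ is the operator $h\mapsto\langle h,s\rangle\zeta$. One has $\langle\zeta\otimes s,\zeta'\otimes s'\rangle_{\mathrm{HS}}=\langle\zeta,\zeta'\rangle\langle s,s'\rangle$.

**Lemma 2.1** ([1]) *Let $g$ be proper, lower semicontinuous and convex, and let $D$ be the closure of $\operatorname{dom}g$. Then $\partial g$ is monotone and has closed graph. The map $\operatorname{prox}_{\alpha g}$ is nonexpansive, and $\operatorname{prox}_{\alpha g}x\to P_Dx$ as $\alpha\downarrow0$. Moreover,*

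$$\alpha^{-1}(x-T_\alpha x)-\nabla f(x)\in\partial g(T_\alpha x).\tag{2.1}$$

**Lemma 2.2** *Let $f$ be Fréchet differentiable, let $g$ be as in Lemma 2.1, and let $F$ be quasiconvex. Then $F$ is weakly lower semicontinuous, and its minimizers are stationary. If $\zeta\in\partial g(y)$ and $F(u)\le F(y)$, then*

$$\langle\nabla f(y)+\zeta,y-u\rangle\ge0.\tag{2.2}$$

*Proof* The sublevel sets are closed and convex, hence weakly closed. If $x$ is a minimizer and $u\in\operatorname{dom} g$, then, as $t\downarrow0$,

$$0\le F(x+t(u-x))-F(x)\le t\big(\langle\nabla f(x),u-x\rangle+g(u)-g(x)\big)+o(t).$$

Thus $-\nabla f(x)\in\partial g(x)$. Finally, (2.2) follows from

$$0\ge F(y+t(u-y))-F(y)\ge t\langle\nabla f(y)+\zeta,u-y\rangle+o(t).\qquad\square$$

## 3 Main results

Throughout this section we assume the following.

**(A1)** $f:H\to\mathbb R$ is Fréchet differentiable with continuous gradient, and $g$ is proper, lower semicontinuous and convex.

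**(A2)** $F=f+g$ is quasiconvex and $S_*\ne\emptyset$.

For a nonconvex example, take $f(x)=\log(1+\|Ax-b\|^2)$ with $A$ bounded and linear, and let $g$ be the indicator of a nonempty bounded closed convex set.

**Algorithm 3.1** Fix $\sigma>0$, $\theta\in(0,1)$, $\gamma\in(0,2)$, $\delta\in(0,\sqrt2-1)$ and $x^0\in H$. Put $\beta=1-2\delta-\delta^2>0$.

*Step 1.* Compute $y^k=T_{\alpha_k}x^k$ and $z^k=T_{\alpha_k}y^k$, where $\alpha_k$ is the largest of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ satisfying (1.2).

*Step 2.* With $d_k$ and $r_k$ from (1.3), compute

$$x^{k+1}=x^k-\gamma\eta_kd_k,\qquad \eta_k=\frac{\beta r_k^2}{\|d_k\|^2}.$$

If $r_k=0$, then $d_k=0$, and we set $\eta_k=\beta$.

*Remark 3.2* Algorithm 1.2 is the case $\gamma=\gamma'(\frac12-3\delta)/\beta$. This number lies in $(0,1)$ because $1-6\delta<\beta$. All results below therefore apply to Algorithm 1.2 unchanged.

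The first lemma is the rejected-stepsize argument of [2, 20], adapted to (1.2).

**Lemma 3.3** *Let $v^n\to v$ and $0<t_n\to0$. If (1.2) fails at the point $v^n$ with stepsize $t_n$ for every $n$, then $v$ is stationary. Consequently, the linesearch in Step 1 always terminates.*

*Proof* Put $y_n=T_{t_n}v^n$ and $z_n=T_{t_n}y_n$. We have

$$\|y_n-\operatorname{prox}_{t_ng}v\|\le\|v^n-v\|+t_n\|\nabla f(v^n)\|\to0.$$

So $y_n\to P_Dv$, and in the same way $z_n\to P_Dv$. Let $M_n$ denote the maximum in (1.2), which is a bounded sequence. Failure of the test gives $\delta\|v^n-y_n\|<t_nM_n$. Hence $v=P_Dv$, so $M_n\to0$, and therefore $(v^n-y_n)/t_n\to0$. Passing to the limit in (2.1) yields $-\nabla f(v)\in\partial g(v)$.

If the linesearch never stopped at $x$, then $x$ would be stationary. But at a stationary point the first trial is accepted. □

Let $w^k$ be whichever of $y^k,z^k$ has the smaller value of $F$, and put $\ell_k=F(w^k)\in\mathbb R$. Note that

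$$\|x^k-w^k\|^2\le2r_k^2.\tag{3.1}$$

**Lemma 3.4** *Step 2 is well defined and $\eta_k\ge\beta/7$. If $F(u)\le\ell_k$, then*

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-\kappa r_k^2,\qquad \kappa=\tfrac17\gamma(2-\gamma)\beta^2.\tag{3.2}$$

*Proof* We omit the index $k$ and may assume $r>0$. Put

$$a=x-y,\quad b=y-z,\quad e=\alpha(\nabla f(x)-\nabla f(y)),\quad e'=\alpha(\nabla f(y)-\nabla f(z)).$$

Then $d=(a-e)+(b-e')$. By (2.1),

$$a-e\in\alpha(\nabla f+\partial g)(y),\qquad b-e'\in\alpha(\nabla f+\partial g)(z).$$

Applying (2.2) at $y$ and at $z$, we get

$$\langle d,x-u\rangle\ge\langle a-e,a\rangle+\langle b-e',a+b\rangle.$$

Monotonicity of $\partial g$ and (2.1) give $\langle a-b-e,b\rangle\ge0$. Hence

$$\langle d,x-u\rangle\ge\|a\|^2+2\|b\|^2-\langle e,a-b\rangle-\langle e',a+b\rangle.$$

By (1.2), both $\|e\|$ and $\|e'\|$ are at most $\delta(r+\|b\|)$. The parallelogram law gives $\|a-b\|+\|a+b\|\le2r$. Therefore

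$$\langle d,x-u\rangle\ge(1-2\delta)r^2+\|b\|^2-2\delta r\|b\|\ge\beta r^2.$$

Taking $u\in S_*$ shows that $d\ne0$. Also, $\|d\|^2\le2(1+2\delta)^2r^2\le7r^2$, so $\eta\ge\beta/7$. Finally,

$$\|x-\gamma\eta d-u\|^2\le\|x-u\|^2-\gamma(2-\gamma)\eta\beta r^2.\qquad\square$$

The next lemma is the core of the paper. It makes no reference to the algorithm, and the levels $\ell_k$ may come in any order.

**Lemma 3.5** *Let $(x^k),(w^k)\subset H$, $(\ell_k)\subset\mathbb R$, $x_*\in H$ and $R,E\ge0$ satisfy:*

(a) *$\|x^k-x_*\|\le R$ for all $k$;*

(b) *$\|x^{k+1}-w^j\|\le\|x^k-w^j\|$ whenever $\ell_j\le\ell_k$;*

(c) *$\sum_k\|x^{k+1}-w^k\|^2\le E^2$.*

*Then $V_N(Kx)\le(4R+10E)\sqrt N\,\|K\|_{(N)}$ for every $N$ and every bounded linear $K:H\to H'$.*

*Proof* Fix a family of $N$ increments and discard those with $m_j=n_j$. The remaining intervals are blocks of a partition $0=\nu_0<\nu_1<\dots<\nu_M$. Put $X_j=x^{\nu_j}$ and $s_j=X_j-X_{j-1}$. We must bound $\sum_{j\in I}\|Ks_j\|$ for a set $I\subset\{1,\dots,M\}$ with $|I|\le N$.

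*Step 1: one comparison point for each block.* For $1\le j\le M$, let $k_j$ minimize $\ell_k$ over $\nu_{j-1}\le k<\nu_j$. Put

$$u_j=w^{k_j},\qquad L_j=\ell_{k_j},\qquad \rho_j=\|x^{k_j+1}-w^{k_j}\|.$$

Then $\sum_{j\ge1}\rho_j^2\le E^2$. By (b), for $i,j\ge1$,

$$\|X_j-u_j\|\le\rho_j,\qquad\text{and}\qquad \|X_i-u_j\|\le\|X_{i-1}-u_j\|\ \text{ if }L_j\le L_i.$$

Set $u_0=x_*$, $\rho_0=R$ and $L_0=-\infty$. Using (a) when $t=0$, we obtain, for $0\le t\le i\le M$,

$$\|X_i-u_t\|\le\rho_t\quad\text{if }L_m\ge L_t\text{ for all }t<m\le i.\tag{3.3}$$

*Step 2: the tree.* Define the *parent* of $j\ge1$ to be the largest $t<j$ with $L_t\le L_j$, and call $j$ a *child* of $t$. Then $L_t\le L_j<L_m$ for $t<m<j$. By Step 1,

$$\|X_i-u_t\|\le\rho_t\quad\text{and}\quad i\mapsto\|X_i-u_j\|\text{ is nonincreasing},\qquad t\le i\le j.\tag{3.4}$$

In particular,

$$\|s_j\|\le2\rho_t,\qquad\|X_t-u_j\|\le2\rho_t+\rho_j.\tag{3.5}$$

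Suppose that $j>t+1$. Let $j'$ be the first index at which $L_m$ attains its minimum over $t<m<j$. Then $j'$ is a child of $t$, and every index strictly between $j'$ and $j$ has parent at least $j'$. So $j'$ is the child of $t$ immediately preceding $j$, and the map $j\mapsto j'$ is injective. By (3.3), $\|X_{j-1}-u_{j'}\|\le\rho_{j'}$. Hence

$$\|s_j-(u_j-u_{j'})\|\le\tau_j:=\rho_j+\rho_{j'}.\tag{3.6}$$

If $j=t+1$, put $\tau_j=0$. Injectivity and the Cauchy–Schwarz inequality give

$$\sum_{j\in I}\tau_j\le2\sqrt N\,E.\tag{3.7}$$

*Step 3: increments with a common parent.* Let $I_t$ be the set of children of $t$ that belong to $I$. Define $D_i(u)=\|X_{i-1}-u\|^2-\|X_i-u\|^2$. For $j\in I_t$ with $j>t+1$, we have

$$2\langle s_i,u_j-u_{j'}\rangle=D_i(u_j)-D_i(u_{j'}).$$

By (3.4), applied to $j$ and to $j'$, both $D_i(u_j)$ and $D_i(u_{j'})$ are nonnegative for $t<i\le j'$. This range contains every $i\in I_t$ with $i<j$. Summing over the whole range, telescoping, and using (3.5), we get

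$$2\sum_{i\in I_t,\ i<j}|\langle s_i,u_j-u_{j'}\rangle|\le(2\rho_t+\rho_j)^2+(2\rho_t+\rho_{j'})^2.\tag{3.8}$$

For $j\in I$, choose $\zeta_j\in H'$ with $\|\zeta_j\|\le1$ and $\langle Ks_j,\zeta_j\rangle=\|Ks_j\|$, and put $A_j=\zeta_j\otimes s_j$. Fix $t$ with $I_t\neq\emptyset$. For $j\in I_t$, put

$$B_j=\sum_{i\in I_t,\ i<j}A_i,\qquad B=\max_{j\in I_t}\|B_j+A_j\|_{\mathrm{HS}}.$$

If $j>t+1$, then (3.5), (3.6) and (3.8) give

$$\begin{aligned}\|B_j+A_j\|_{\mathrm{HS}}^2-\|B_j\|_{\mathrm{HS}}^2&\le4\rho_t^2+(2\rho_t+\rho_j)^2+(2\rho_t+\rho_{j'})^2+2B\tau_j\\&\le(\sqrt{12}\,\rho_t+\tau_j)^2+2B\tau_j.\end{aligned}$$

The last bound also holds for $j=t+1$, since then $B_j=0$.

Put $\Theta_t=\sum_{j\in I_t}\tau_j$. Summation and Minkowski's inequality yield

$$B^2\le\big(\sqrt{12|I_t|}\,\rho_t+\Theta_t\big)^2+2B\Theta_t.$$

It follows that

$$\Big\|\sum_{j\in I_t}A_j\Big\|_{\mathrm{HS}}\le B\le\sqrt{12|I_t|}\,\rho_t+3\Theta_t.$$

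*Step 4: summation over the tree.* The sets $I_t$ partition $I$. By (3.7) and the Cauchy–Schwarz inequality, $A=\sum_{j\in I}A_j$ satisfies

$$\|A\|_{\mathrm{HS}}\le\sqrt{12N}\sqrt{R^2+E^2}+6\sqrt N\,E\le(4R+10E)\sqrt N.$$

Let $(e_m)$ be an orthonormal basis of $\operatorname{span}\{s_j:j\in I\}$, which has dimension at most $N$. Then

$$\sum_{j\in I}\|Ks_j\|=\sum_m\langle Ke_m,Ae_m\rangle\le\|K\|_{(N)}\|A\|_{\mathrm{HS}}.\qquad\square$$

**Theorem 3.6** *Assume (A1) and (A2), and let $(x^k)$ be generated by Algorithm 3.1. Put*

$$R=\operatorname{dist}(x^0,S_*),\qquad\Gamma=\frac{42}{\beta\sqrt{\gamma(2-\gamma)}}.$$

(i) *For every $N\ge1$ and every bounded linear operator $K$ from $H$ into a Hilbert space,*

$$V_N(Kx)\le\Gamma R\sqrt N\,\|K\|_{(N)}.\tag{3.9}$$

(ii) *The sequence $(x^k)$ converges weakly to a stationary point $\bar x$. If $\bar x\notin S_*$, the convergence is strong. If every stationary point is a minimizer, in particular if $f$ is convex, then $\bar x\in S_*$.*

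*Proof* (i) Let $x_*=P_{S_*}x^0$. By (3.2), $\|x^k-x_*\|$ is nonincreasing and $\sum_kr_k^2\le R^2/\kappa$. Taking $u=w^j$ in (3.2) gives condition (b) of Lemma 3.5. Taking $u=w^k$ and using (3.1) gives

$$\sum_k\|x^{k+1}-w^k\|^2\le\sum_k\|x^k-w^k\|^2\le2R^2/\kappa.$$

So Lemma 3.5 applies with $E=R\sqrt{2/\kappa}$. Since $\beta\sqrt{\gamma(2-\gamma)}\le1$ and $4+10\sqrt{14}<42$, we obtain (3.9).

(ii) Apply (3.9) with $K=\langle\cdot,v\rangle$. It shows that $(\langle x^k,v\rangle)$ has finitely many $\varepsilon$-jumps for each $\varepsilon>0$, and so converges. The bounded sequence $(x^k)$ therefore has a weak limit $\bar x$. Since $\|x^k-w^k\|\to0$, Lemma 2.2 gives

$$F(\bar x)\le\ell:=\liminf_k\ell_k.$$

If $\ell=F(x_*)$, then $\bar x$ is a minimizer and hence stationary. It remains to show that $\ell>F(x_*)$ implies strong convergence to a stationary point.

Suppose first that $\ell=+\infty$. Then infinitely many $m$ satisfy $\ell_m\le\ell_k$ for all $k\ge m$. For these $m$, (3.2) gives $\|x^n-w^m\|\le\|x^m-w^m\|$ for all $n\ge m$. Thus $(x^k)$ is Cauchy.

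Now suppose that $F(x_*)<\ell<+\infty$. Choose $\varepsilon>0$ with $F(x_*)+2\varepsilon<\ell$. As $(w^m)$ is bounded and $f$ is continuous, there is $s\in(0,1]$ such that

$$|f(x_*+t(w^m-x_*))-f(x_*)|\le\varepsilon\qquad\text{for all }m\text{ and all }0\le t\le s.$$

Consider the infinitely many $m$ with $\ell_m\le\ell+1$. By quasiconvexity, $F(x_*+s(w^m-x_*))\le\ell+1$, so

$$g(x_*+s(w^m-x_*))\le\ell+1-f(x_*)+\varepsilon.$$

By convexity of $g$, there is then a number $t\in(0,s]$, independent of $m$, such that $u^m=x_*+t(w^m-x_*)$ satisfies $g(u^m)\le g(x_*)+\varepsilon$. Hence $F(u^m)\le F(x_*)+2\varepsilon$.

If $m$ is also large, then $F(u^m)\le\ell_k$ for all $k\ge m$. By (3.2), $\|x^n-u^m\|\le\|x^m-u^m\|$ for all $n\ge m$. Using the identity

$$\|x-u^m\|^2=(1-t)\|x-x_*\|^2+t\|x-w^m\|^2-t(1-t)\|w^m-x_*\|^2,$$

we rewrite this as

$$t\|x^n-w^m\|^2\le t\|x^m-w^m\|^2+(1-t)\big(\|x^m-x_*\|^2-\|x^n-x_*\|^2\big).$$

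The right-hand side tends to zero as $m\to\infty$, uniformly in $n\ge m$. Again $(x^k)$ is Cauchy.

In both cases $x^k\to\bar x$, and so $y^k\to\bar x$. If $\alpha_k\to0$, then for large $k$ the stepsize $\alpha_k/\theta$ was rejected at $x^k$, and $\bar x$ is stationary by Lemma 3.3. Otherwise $(x^k-y^k)/\alpha_k\to0$ along a subsequence, and (2.1) gives $-\nabla f(\bar x)\in\partial g(\bar x)$. □

**Corollary 3.7** *Under the hypotheses of Theorem 3.6, let $K$ be a Hilbert–Schmidt operator. For all $\varepsilon>0$ and $q>2$,*

$$J_\varepsilon(Kx)\le\frac{\Gamma^2R^2\|K\|_{\mathrm{HS}}^2}{\varepsilon^2},\qquad \operatorname{Var}_q(Kx)\le\Big(\frac q{q-2}\Big)^{1/q}\Gamma R\|K\|_{\mathrm{HS}}.$$

*In particular, $(\langle x^k,v\rangle)$ has at most $\Gamma^2R^2/\varepsilon^2$ jumps of size $\varepsilon$ for every unit vector $v$. If $\dim H=n<\infty$, then $J_\varepsilon(x)\le\Gamma^2nR^2/\varepsilon^2$.*

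*Proof* By (3.9), the $j$th largest member of any family of increments is at most $\Gamma R\|K\|_{\mathrm{HS}}/\sqrt j$. This proves the first bound. The second follows from $\sum_jj^{-q/2}\le q/(q-2)$. For the last two claims, take $K=\langle\cdot,v\rangle$ and $K=\mathrm{Id}$. □

*Remark 3.8* Lemma 3.5 also applies to every self-contracted sequence in a ball of radius $R$, with $w^k=x^{k+1}$, $\ell_k=-k$ and $E=0$. Under the hypotheses of [2], the iterates of Algorithm 1.1 are self-contracted and Fejér monotone by [2, Proposition 4.1]. They therefore satisfy (3.9) with $\Gamma=4$.

*Remark 3.9* Estimate (3.9) cannot follow from operator monotonicity alone. On $H=\mathbb C$, take $g=0$ and replace $\sigma\nabla f$ by the monotone map $x\mapsto i\tau x$, with $\tau>0$ small. The algorithm becomes $x^{k+1}=(1-i\gamma\beta\tau+O(\tau^2))x^k$. Its iterates make a number of turns of order $1/\tau$ around the origin before their norm is halved.

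## 4 Worst-case examples

In this section $H$ is infinite-dimensional, and the parameters of Algorithm 3.1 are arbitrary but fixed. We build oscillating self-contracted curves on the unit sphere and make the algorithm follow them.

The use of curves that keep moving into new dimensions comes from Hundal [11]. For the realization of smooth self-contracted curves as convex gradient flows in finite dimension, see [7]. Our discrete construction starts from Moreau's catching-up scheme [17].

A curve $\xi:[0,T]\to H$ on the unit sphere is self-contracted exactly when

$$s\mapsto\langle\xi(s),\xi(t)\rangle\text{ is nondecreasing on }[0,t]\text{ for every }t.\tag{4.1}$$

**Lemma 4.1** *Let $v_1,\dots,v_n$ be unit vectors, and let $\omega_1,\dots,\omega_n\in(0,1]$ satisfy*

$$\omega_k|\langle v_j,v_k\rangle|\le2\omega_j\prod_{i=j+1}^k\cos\omega_i\qquad(j<k).\tag{4.2}$$

*Let $W$ be a subspace of dimension $n+1$ orthogonal to every $v_j$. Then there are a Lipschitz curve $\xi$ on the unit sphere satisfying (4.1), and times $a_1<b_1<a_2<\dots<b_n$, such that*

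$$\xi(b_j)-\xi(a_j)\in\lambda_jv_j+W,\qquad\lambda_j\ge\omega_j/\sqrt{37}.$$

*Proof* Let $e_0,\dots,e_n$ be an orthonormal basis of $W$. Define

$$c_0=e_0,\qquad c_j=(\cos\omega_j)c_{j-1}+(\sin\omega_j)e_j,\qquad a_j=\sum_{i<j}\omega_i,\qquad b_j=a_j+\omega_j/3.$$

On the $j$th arc, that is, for $s=a_j+\tau$ with $0\le\tau\le\omega_j$, put

$$\chi(s)=(\cos\tau)c_{j-1}+(\sin\tau)e_j,\qquad h(s)=\tfrac12\max\{0,\omega_j/3-|\tau-\omega_j/3|\},$$

$$\xi(s)=\frac{\chi(s)+h(s)v_j}{\sqrt{1+h(s)^2}}.$$

This curve is Lipschitz and lies on the unit sphere. The claim about its increments holds with $\lambda_j=\omega_j/\sqrt{36+\omega_j^2}$.

To check (4.1), let $s<t$ lie on arcs $j\le k$. Except at finitely many $s$, the derivative of $\langle\xi(s),\xi(t)\rangle$ in $s$ is a positive multiple of

$$Q=\langle\chi'(s),\chi(t)\rangle+\frac{h'(s)}{1+h(s)^2}\Big(h(t)\langle v_j,v_k\rangle-h(s)\langle\chi(s),\chi(t)\rangle\Big).$$

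We use $|h'|\le\frac12$, the bound $h\le\omega_j/6$ on arc $j$, and $\sin r\ge\frac56r$ on $[0,1]$.

If $k=j$, put $r=t-s$. Then $|h(t)-h(s)\cos r|\le r/2+r^2/12\le r$. Hence $Q\ge\sin r-r/2\ge0$.

If $k>j$, the component of $\chi(t)$ in $\operatorname{span}(e_0,\dots,e_j)$ is $\Pi c_j$, where $\Pi\ge\prod_{i=j+1}^k\cos\omega_i$. Hence

$$\langle\chi(s),\chi(t)\rangle=\Pi\cos(\omega_j-\tau),\qquad\langle\chi'(s),\chi(t)\rangle=\Pi\sin(\omega_j-\tau).$$

For $\tau>2\omega_j/3$ we have $h'(s)=0$, so $Q\ge0$. For the other values of $\tau$, (4.2) gives

$$Q\ge\tfrac5{18}\Pi\omega_j-\tfrac1{12}\big(\omega_k|\langle v_j,v_k\rangle|+\Pi\omega_j\big)\ge\big(\tfrac5{18}-\tfrac14\big)\Pi\omega_j>0.\qquad\square$$

Call $\varphi:H\to\mathbb R$ *admissible* if it is convex and differentiable, $\varphi\ge0=\varphi(0)$, and $\nabla\varphi$ is $\delta$-Lipschitz. A *$\varphi$-orbit* is a sequence satisfying

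$$y^k=x^k-\nabla\varphi(x^k),\qquad z^k=y^k-\nabla\varphi(y^k),\qquad x^{k+1}=x^k-\mu_k\big(\nabla\varphi(y^k)+\nabla\varphi(z^k)\big)$$

for some numbers $\mu_k\in(0,6]$ with $\sum_k\mu_k=\infty$.

If $\varphi$ is admissible, $f=\varphi/\sigma$ and $g=0$, then Algorithm 3.1 accepts $\alpha_k=\sigma$ and generates a $\varphi$-orbit with $\mu_k=\gamma\eta_k$. Indeed, $d_k=\nabla\varphi(y^k)+\nabla\varphi(z^k)$. Since $\delta<\frac12$, the vector $b=\nabla\varphi(y^k)$ satisfies $r_k^2\le5\|b\|^2$ and $\|d_k\|\ge\frac32\|b\|$. Together with Lemma 3.4, this gives $\beta/7\le\eta_k\le3$.

**Lemma 4.2** *Let $\xi:[0,T]\to H$ be a Lipschitz curve on the unit sphere satisfying (4.1). Let $t_1<\dots<t_m$ lie in $[0,T]$, and let $\varepsilon>0$. There is an admissible $\varphi$ such that every $\varphi$-orbit starting at $\xi(0)$ has indices $k_1<\dots<k_m$ with $\|x^{k_i}-\xi(t_i)\|\le\varepsilon$.*

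*Proof* Choose a partition of $[0,T]$ containing the $t_i$. Take it fine enough that the values $\xi_0,\dots,\xi_M$ of the curve at its points satisfy $\sum_j\|\xi_j-\xi_{j-1}\|^2\le\varepsilon^2/16$. Put

$$C_j=\operatorname{conv}\{0,\xi_j,\dots,\xi_M\},\qquad p_0=\xi_0,\qquad p_j=P_{C_j}p_{j-1}.$$

By (4.1), $\langle\xi_j-\xi_{j-1},u\rangle\ge0$ for all $u\in C_j$. The projection inequality gives $\langle p_j-p_{j-1},p_j-\xi_j\rangle\le0$. Thus

$$\begin{aligned}\|p_j-\xi_j\|^2-\|p_{j-1}-\xi_{j-1}\|^2&\le2\langle(p_j-p_{j-1})-(\xi_j-\xi_{j-1}),p_j-\xi_j\rangle\\&\le2\langle\xi_j-\xi_{j-1},\xi_j\rangle=\|\xi_j-\xi_{j-1}\|^2.\end{aligned}$$

Hence $\|p_j-\xi_j\|\le\varepsilon/4$ for all $j$.

Choose $\Lambda>0$, then $\nu\in(0,\frac12]$, and then $\tau\in(0,\min\{\delta,\frac1{12}\}]$. With $T'=(\Lambda+1)\sum_{j=1}^M\nu^{-j}$, make these choices so that

$$Me^{-\Lambda}\le\tfrac\varepsilon4,\qquad2M(\Lambda+1)\nu\le\tfrac\varepsilon4,\qquad3\tau T'\le\min\{1,\tfrac\varepsilon4\}.$$

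Define

$$\psi=\tfrac12\sum_{j=1}^M\nu^j\operatorname{dist}(\cdot,C_j)^2,\qquad\varphi=\tau\psi.$$

The gradient $\nabla\psi=\sum_j\nu^j(\mathrm{Id}-P_{C_j})$ is 1-Lipschitz, so $\varphi$ is admissible. For $0\le h\le1$, the map $\mathrm{Id}-h\nabla\psi$ is a convex combination of the identity and the projections $P_{C_j}$. It is therefore nonexpansive and fixes $0$.

Let $u$ lie on the segment $[p_{j-1},p_j]$. Then $u\in C_i$ for $i<j$, we have $P_{C_j}u=p_j$, and $\|u-P_{C_i}u\|\le\|u\|\le1$ for all $i$. Consequently,

$$\|\nabla\psi(u)-\nu^j(u-p_j)\|\le2\nu^{j+1}.\tag{4.3}$$

Consider a $\varphi$-orbit from $\xi_0$, and put $h_k=2\tau\mu_k\le1$. Since $\|y^k-x^k\|\le\tau\|x^k\|$ and $\|z^k-x^k\|\le2\tau\|x^k\|$, we have

$$\|x^{k+1}-(\mathrm{Id}-h_k\nabla\psi)x^k\|\le\tfrac32\tau h_k\|x^k\|.\tag{4.4}$$

Put $n_0=0$. Let $n_j$ be the first index for which $\sum_{k=n_{j-1}}^{n_j-1}h_k\ge\Lambda\nu^{-j}$. This sum is at most $(\Lambda+1)\nu^{-j}$. By (4.4), $\|x^k\|\le\exp(\frac32\tau T')\le2$ for $k\le n_M$.

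On the $j$th block of indices, compare $x^k$ with the sequence

$$\bar x^{n_{j-1}}=p_{j-1},\qquad\bar x^{k+1}=\bar x^k-h_k\nu^j(\bar x^k-p_j).$$

It stays on $[p_{j-1},p_j]$ and ends within $e^{-\Lambda}$ of $p_j$. Nonexpansiveness, (4.3) and (4.4) give

$$\|x^{k+1}-\bar x^{k+1}\|\le\|x^k-\bar x^k\|+h_k(2\nu^{j+1}+3\tau).$$

Summing over the blocks, we obtain

$$\|x^{n_j}-p_j\|\le Me^{-\Lambda}+2M(\Lambda+1)\nu+3\tau T'\le\tfrac34\varepsilon.$$

Thus $\|x^{n_j}-\xi_j\|\le\varepsilon$ for every $j$. □

**Theorem 4.3** *Let $H$ be infinite-dimensional, and fix the parameters of Algorithm 3.1. In each statement below, there are a convex function $f$ with Lipschitz gradient and a starting point $x^0$ such that, with $g=0$, we have $\operatorname{dist}(x^0,S_*)\le1$, all stepsizes equal $\sigma$, and the stated property holds.*

(i) *Given $N\ge1$ and a bounded linear operator $K:H\to H'$,*

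$$V_N(Kx)\ge\tfrac1{13}\sqrt N\,\|K\|_{(N)}.$$

(ii) *Given a unit vector $v$ and $0<\varepsilon\le\frac17$, the sequence $(\langle x^k,v\rangle)$ has at least $\lfloor1/(49\varepsilon^2)\rfloor$ jumps of size $\varepsilon$.*

(iii) *The sequence $(\langle x^k,v\rangle)$ has infinite 2-variation for every $v$ in a dense $G_\delta$ subset of $H$.*

*Proof* In each case we take $f=\varphi/\sigma$ with $\varphi$ admissible, and $\|x^0\|\le1$. Then $0\in S_*$. We repeatedly use the bound

$$\cos^m(m^{-1/2})\ge\Big(1-\frac1{2m}\Big)^m\ge\frac12\qquad(m\ge1).\tag{4.5}$$

(i) We may assume $K\ne0$. Since $2\sqrt{37}<13$, there are orthonormal $e_1,\dots,e_m$, with $m\le N$ and $Ke_i\ne0$, such that

$$S:=\Big(\sum_i\|Ke_i\|^2\Big)^{1/2}>\frac{2\sqrt{37}}{13}\|K\|_{(N)}.$$

Put $N_i=\lceil N\|Ke_i\|^2/S^2\rceil$, so that $N\le\sum_iN_i\le2N$.

Apply Lemma 4.1 with $m$ consecutive groups of arcs. Group $i$ has $N_i$ arcs, each with vector $e_i$ and angle $N_i^{-1/2}$. Condition (4.2) holds within a group by (4.5), and between groups by orthogonality. Choose $W$ orthogonal to all $e_i$ and all $K^*Ke_i$. Then $KW\perp Ke_i$, and so

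$$\sum_j\|K(\xi(b_j)-\xi(a_j))\|\ge\frac1{\sqrt{37}}\sum_i\sqrt{N_i}\,\|Ke_i\|\ge\frac{\sqrt N\,S}{\sqrt{37}}.$$

The $N$ largest terms carry at least half of this sum. Their total is therefore strictly larger than $\frac1{13}\sqrt N\|K\|_{(N)}$. Lemma 4.2, with a sufficiently small tolerance, transfers this inequality to the iterates.

(ii) Put $N=\lfloor1/(49\varepsilon^2)\rfloor$. Use $N$ arcs with vector $v$ and angle $N^{-1/2}$. Then $\lambda_j\ge1/\sqrt{37N}>\varepsilon$ for each $j$, and Lemma 4.2 applies again.

(iii) Write $H$ as an orthogonal sum of infinite-dimensional closed subspaces $H_n$, $n\ge1$, and choose unit vectors $v_n\in H_n$. In $H_n$, use groups $i=1,\dots,16^n$. Group $i$ has $4^i$ arcs, each with vector $v_n$ and angle $2^{-i}$.

If arcs $j<k$ belong to groups $i\le i'$, then (4.5) shows that the product in (4.2) is at least $2^{-(i'-i+1)}$. So (4.2) holds. The resulting curve $\xi_n$ satisfies $\sum_j\lambda_j^2\ge16^n/37$. By Lemma 4.2, there is an admissible $\varphi_n$ on $H_n$ such that every $\varphi_n$-orbit from $\xi_n(0)$ has 2-variation at least $4^n/7$ in the direction $v_n$.

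Writing $x_n$ for the component of $x$ in $H_n$, define

$$\varphi(x)=\sum_n4^{-n}\varphi_n(2^nx_n),\qquad x^0=\sum_n2^{-n}\xi_n(0).$$

The first series converges because $0\le\varphi_n\le\frac\delta2\|\cdot\|^2$. Its gradient has components $2^{-n}\nabla\varphi_n(2^nx_n)$, so $\varphi$ is admissible. If $(x^k)$ is generated by the algorithm, then each $(2^nx_n^k)_k$ is a $\varphi_n$-orbit, with the same multipliers $\mu_k$. Hence

$$\operatorname{Var}_2\big((\langle x^k,v_n\rangle)_k\big)\ge2^n/7.$$

The map $v\mapsto\operatorname{Var}_2((\langle x^k,v\rangle)_k)$ is a supremum of continuous seminorms, and it is unbounded on the unit ball. By the Banach–Steinhaus theorem, it is infinite on a dense $G_\delta$ set. □

**Corollary 4.4** *Let $H$ be infinite-dimensional, fix the parameters of Algorithm 3.1, and let $K:H\to H'$ be bounded and linear. The following are equivalent.*

(a) *There is a constant $A$ such that $J_\varepsilon(Kx)\le A^2R^2/\varepsilon^2$ for all problems satisfying (A1) and (A2), all starting points, and all $\varepsilon>0$.*

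(b) *$K$ is a Hilbert–Schmidt operator.*

*Proof* Corollary 3.7 shows that (b) implies (a). Under (a), the $j$th largest increment in any family is at most $AR/\sqrt j$, so $V_N(Kx)\le2AR\sqrt N$. Theorem 4.3(i) then gives $\|K\|_{(N)}\le26A$ for every $N$. □

## 5 Conclusion

Under (A1) and (A2), the algorithm of Suantai et al. converges weakly to a stationary point, and to a minimizer when $f$ is convex. Convexity of $f$ is not needed for convergence, and neither uniform continuity of $\nabla f$ nor a lower bound on the stepsizes is needed at all.

In infinite dimension, the worst value of $V_N(Kx)$ over such problems with $R\le1$ lies between $\frac1{13}\sqrt N\|K\|_{(N)}$ and $\Gamma\sqrt N\|K\|_{(N)}$. Every coordinate of the iterates has finite $q$-variation for $q>2$, and this can fail for $q=2$.

These estimates count oscillations and do not say when the last one occurs. We have not optimized the constants or treated the projected variant in [19, Algorithm 3.6].
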